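# Multi-Kernel Polar Codes Without Mediocre Channels: Uniform Polarization and Its Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polarization theorems allow a vanishing fraction of the synthetic channels to remain mediocre. In this paper, we ask whether a multi-kernel polar code can polarize all of them. For a nontrivial binary-input channel this is impossible with kernels of bounded size, but we prove that it is always possible with growing kernels adapted to the channel. More generally, a family ordered by degradation, whose capacities form a compact set $K\subset(0,1)$, can be polarized without exception if and only if $K$ has Lebesgue measure zero. Finally, we find the best exponent at which the worst synthetic capacity approaches $\{0,1\}$. It is $1/2$ for every finite set of nontrivial channels, and $(1-\underline{\dim}K)/2$ for the erasure channels with capacities in $K$, where $\underline{\dim}$ is the lower box dimension. The kernels come from a probabilistic argument, and no efficient decoder is claimed.

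## I. Introduction

A polar transformation turns $N$ uses of a channel into $N$ synthetic channels, most of which are almost perfect or almost useless [1], [2]. Multi-kernel polar codes [3] allow a different kernel at each level, and their polarization was studied by Benammar, Bioglio, Gabry and Land [4]. The informal description of polarization in [4, Sec. II-B] quantifies over *all* indices, and the sufficient condition given there constrains *every* branch of the polarization tree. The conclusion, as usual, concerns a random index. This suggests a question: can the kernels be chosen so that no index is left behind?

Earlier work bounds the number of exceptions. For a fixed polarizing kernel they form a polynomially small fraction [5], and for Arıkan's kernel polynomial lower bounds are known as well [6]. The closest results to ours concern large random kernels, which polarize all indices outside a window of $l^{1/2+o(1)}$ positions, $l$ being the kernel size. This was shown for erasure channels in [7], for symmetric channels in [8], and for discrete memoryless channels in [9]. Kernels shared by several channels are studied in [10]. The window may look unavoidable, since channel dispersion [11] forces the distances of the synthetic capacities from $\{0,1\}$ to add up to $\Omega(\sqrt l)$.

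In this paper, we show that this sum can be spread almost evenly over the indices, so that no mediocre channel remains. To our knowledge, this was not known for any linear transformation, even on an erasure channel. We then characterize the compact degraded families on which one multi-kernel code has this property, and we derive optimal rates of convergence.

Section II fixes the model. Section III proves the characterization, and Section IV treats the rates. The technical proofs, including the construction of the kernels, are in the appendices.

## II. System Model and Code Definition

In this section, we set the notation and collect two elementary facts. We write $\log$ for the binary logarithm, $h_2$ for the binary entropy function and $\lambda$ for Lebesgue measure.

### A. Channel model

Channels are memoryless, need not be symmetric, and may have continuous outputs. Inputs are uniform, and binary unless stated otherwise. For one use of $W$, let $h(W)$ be the conditional entropy of the input given the output. We call $I(W)=1-h(W)$ the capacity of $W$, and we call $W$ *nontrivial* if $0<I(W)<1$.

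Let $X=(X_1,\dots,X_l)$ and $Y=(Y_1,\dots,Y_l)$ be the inputs and outputs of $l$ independent uses. A *form* is an $\mathbb F_2$-linear combination of the input bits. For tuples of forms $F$ and $V$, we write
$$H_W(F|V)\triangleq H(F\mid V,Y).$$

**Lemma 1.**

1. If $W$ is nontrivial and the form $f$ is not in the span of $V$, then $0<H_W(f|V)<1$.
2. If $W'$ is degraded with respect to $W$, then
$$0\le H_{W'}(F|V)-H_W(F|V)\le l\,\big(h(W')-h(W)\big).\tag{1}$$

*Proof.* With positive probability, none of the $l$ posteriors is deterministic. The posterior of $X$ then has full support, so $V$ does not determine $f$. Also with positive probability, all $l$ posteriors are biased, and then so is that of $f$. This proves 1).

Each of $H_W(V)$, $H_W(F|V)$ and $H_W(X|F,V)$ is nondecreasing under degradation, and their sum is $l\,h(W)$. This proves 2). ∎

### B. Multi-kernel construction

A *kernel* is an invertible binary matrix $T$ of size $l\ge2$. Through $U=XT^{-1}$, it is the same thing as an ordered basis $U_1,\dots,U_l$ of the space of forms. Its synthetic channels $W_T^{(i)}:U_i\to(Y,U_1^{i-1})$ satisfy
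$$\sum_{i=1}^l I\big(W_T^{(i)}\big)=l\,I(W).\tag{2}$$
If $W$ is nontrivial, so are they, by Lemma 1. The map $W\mapsto W_T^{(i)}$ preserves degradation.

A *multi-kernel polar code* is given by a sequence of kernels $T_1,T_2,\dots$ of sizes $l_1,l_2,\dots$. Its transformation matrix and block length at level $m$ are
$$G_m=T_1\otimes\dots\otimes T_m,\qquad N_m=l_1\cdots l_m.$$
The synthetic channels of $G_m$ are obtained by applying the same kernel $T_m$ to every synthetic channel of $G_{m-1}$. We set $G_0=(1)$.

## III. Uniform Polarization of Multi-Kernel Polar Codes

In this section, we first identify two obstructions. We then show that, for compact degraded families, there are no others.

### A. Definitions

**Definition 1.** The *defect* of a kernel $T$ on a channel $W$, and on a family of channels $\mathcal C$, is
$$\eta(T,W)\triangleq\max_i\min\big\{I(W_T^{(i)}),\,1-I(W_T^{(i)})\big\},\qquad \eta(T,\mathcal C)\triangleq\sup_{W\in\mathcal C}\eta(T,W).$$
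A multi-kernel polar code *polarizes $\mathcal C$ uniformly* if $\eta(G_m,\mathcal C)\to0$.

**Definition 2.** A *chain* is a nonempty family $\mathcal C$ of channels totally ordered by degradation. Its *capacity set* is $K=\{I(W):W\in\mathcal C\}$. A family is *thin* if it is a finite union of chains whose capacity sets are compact subsets of $(0,1)$ of measure zero.

The binary erasure channels (BEC) form a chain. So do the binary symmetric channels (BSC), and so do the binary-input Gaussian channels (BIAWGN). We denote by $M_K(\delta)$ the least number of closed intervals of length $\delta$ that cover $K$.

### B. Necessary conditions

The first lemma rules out codes built from finitely many kernels.

**Lemma 2.** If a multi-kernel polar code polarizes a nontrivial channel $W$ uniformly, then $l_{m+1}\,\eta(G_m,W)\ge1/2$ for infinitely many $m$. In particular, the kernel sizes are unbounded.

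*Proof.* Write $\eta_m=\eta(G_m,W)$, and suppose that $l_{m+1}\eta_m<1/2$ for all $m\ge m_0$. Let $W'$ be a synthetic channel of level $m_0$.

If $h(W')\le\eta_{m_0}$, then by (2) each child of $W'$ has entropy less than $1/2$, hence at most $\eta_{m_0+1}$. By induction, all descendants of level $m$ have entropy at most $\eta_m$. Their average is $h(W')$, so $h(W')=0$.

If instead $I(W')\le\eta_{m_0}$, the same argument gives $I(W')=0$. Both cases contradict Lemma 1. ∎

The second lemma is in the spirit of the area theorem for EXIT functions [12].

**Lemma 3.** If $\mathcal C$ is a chain with compact capacity set $K$, then $\eta(T,\mathcal C)\ge\lambda(K)/2$ for every kernel $T$.

*Proof.* By (1), $I(W_T^{(i)})=f_i(I(W))$ for a nondecreasing $l$-Lipschitz function $f_i$ on $K$. Extend $f_i$ linearly across the gaps of $K$. Then (2) gives $\sum_i f_i'=l$ almost everywhere.

Let $\eta=\eta(T,\mathcal C)$. On $K$, the function $f_i$ takes values in $E=[0,\eta]\cup[1-\eta,1]$. Hence, by a change of variables,
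$$l\,\lambda(K)=\sum_i\int_Kf_i'\le\sum_i\int\mathbf 1_E(f_i)\,f_i'\le2\eta l.\qquad∎$$

### C. Kernels with small defect

Our kernels use two kinds of slightly unpolarized bits, coming from a parity check and from a repetition code. For $a\ge1$, define
$$\alpha_a(W)\triangleq1-H_W(X_1+\dots+X_a),\qquad\beta_a(W)\triangleq H_W(X_1\mid X_1+X_2,\dots,X_1+X_a).$$
With $D=\mathbb E[(-1)^{X_1}|Y_1]$, let $\theta(W)=\mathbb ED^2$, and let $Z(W)=\mathbb E\sqrt{1-D^2}$ be the Bhattacharyya parameter. The following estimates are proved in Appendix A.

**Lemma 4.** Let $W$ be nontrivial.

1. $\theta^a/2\le\alpha_a\le\theta^a$ and $Z^ae^{-\sqrt{2a/Z}}\le\beta_a\le Z^a$.
2. $\alpha_{a+1}\ge I(W)\,\alpha_a$ and $\beta_{a+1}\ge h(W)\,\beta_a$.
3. If $I(W)\in[g,1-g]$, then $g\le\theta\le1-g^2$ and $g\le Z\le\sqrt{1-g}$.
4. If $W'$ is degraded with respect to $W$ and $\delta=I(W)-I(W')$, then $|\theta(W)-\theta(W')|\le2\delta$ and $|Z(W)-Z(W')|\le2\delta^{1/4}$.

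For use in Theorem 2, we state the construction for channels with inputs in $\mathbb F_2^d$. Everywhere else $d=1$. For such a channel, $\alpha_a$ refers to the binary channel from the first input bit to the output. Likewise, $\beta_a$ refers to the binary channel from the first input bit to the output together with the other $d-1$ input bits. Inequality (1) holds unchanged.

**Lemma 5.** For every $d$ there is a constant $C_d$ with the following property. Let $l\ge100d$ and $w\ge1$ be integers, let $g,\sigma,\tau\in(0,1]$, and put $\Delta=C_d\sqrt{wl\ln l}$. Let $\mathcal C$ be a nonempty set of at most $l^3$ channels with inputs in $\mathbb F_2^d$, partitioned into *groups* $\mathcal C_1,\dots,\mathcal C_s$. Assume that:

- **(A1)** $h(W)\ge g$ for all $W\in\mathcal C$, and $h(W')\ge h(W)+g$ whenever $W'$ lies in a later group than $W$;
- **(A2)** for each $j$, there are $a_j,b_j\le w$ such that $\alpha_{a_j}(W),\beta_{b_j}(W)\in[\sigma,\tau]$ for all $W\in\mathcal C_j$;
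- **(A3)** the groups are partitioned into $M$ *cells* in total, each being a chain on which $h$ varies by at most $\Delta/l$;
- **(A4)** $100\,wM\Delta\le g\sigma l$.

Then there is an ordered basis $U_1,\dots,U_{dl}$ of the forms on $l$ channel uses such that, for all $W\in\mathcal C$ and all $i$, the entropy $H_W(U_i|U_1^{i-1})$ is within $\tau+2l^{-2}$ of $\{0,1\}$. Outside a set of at most $l/w$ indices, it is within $2l^{-2}$ of $\{0,1\}$.

The proof is in Appendix B, and its idea is the following. Successive random forms have entropy close to $1$ until the input becomes decodable, and close to $0$ afterwards. The time at which this happens fluctuates by about $\sqrt l$, which creates the mediocre channels.

We split this event in two. First, a certain tuple $R$ becomes decodable. Around that time, we add a fresh parity to each random combination of $R$, so that the entropy only drops from $1$ to $1-\alpha$. Later, the whole input becomes decodable. Around that time, we reveal repetition bits, so that the entropy only drops from $\beta$ to $0$. Neither fluctuation can then produce a mediocre channel.

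### D. Proof of uniform polarization

**Theorem 1.** Let $\mathcal C$ be a chain with compact capacity set $K\subset(0,1)$. Some multi-kernel polar code polarizes $\mathcal C$ uniformly if and only if $\lambda(K)=0$. Moreover, given countably many thin families, there is one code that polarizes each of them uniformly.

*Proof.* Necessity follows from Lemma 3 applied to $G_m$. For the rest, we first show that every thin family $\mathcal D$ has kernels of arbitrarily small defect.

Let all its capacities lie in $[g,1-g]$, and fix $\tau\in(0,1)$. By Lemma 4, there is $w$ such that $\alpha_w,\beta_w\in[g^w,\tau]$ on $\mathcal D$. Cut $[0,1]$ into intervals of length $l^{-2}$. From each chain, select one channel for each interval that meets its capacity set. For large $l$, this *net* has at most $l^3$ elements. Taken as a single group, it satisfies (A1) and (A2) with $\sigma=g^w$.

Put $\delta=\Delta/l$, which tends to $0$ as $l\to\infty$. Condition (A3) holds with $M\le\sum_{K'}M_{K'}(\delta)$, the sum being over the capacity sets of the chains. Each $K'$ is compact and null, so
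$$\delta M_{K'}(\delta)\le\lambda\big(K'+[-\delta,\delta]\big)\to0.$$
Thus $M\Delta=o(l)$, and (A4) holds for large $l$. Lemma 5 gives a kernel of defect at most $\tau+2l^{-2}$ on the net. By (1), its defect on $\mathcal D$ is larger by at most $1/l$.

Now let $\mathcal D_1,\mathcal D_2,\dots$ be thin, and suppose that $G_{m-1}$ has been chosen. The synthetic channels of $G_{m-1}$ over $\mathcal D_1\cup\dots\cup\mathcal D_m$ again form a thin family. Indeed, each index maps a chain to a chain of nontrivial channels, and a Lipschitz map sends compact null sets to compact null sets. Choose $T_m$ with defect at most $1/m$ on this family. Then $\eta(G_m,\mathcal D_j)\le1/m$ for all $m\ge j$. ∎

### E. Examples

Every nontrivial channel is a thin family by itself. Hence a single code polarizes uniformly each BEC, BSC and BIAWGN channel of rational capacity in $(0,1)$. The same code can also serve all BSCs with capacities in a given Cantor set of measure zero in $(0,1)$.

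On the other hand, every fixed code fails to polarize almost every BSC uniformly. By Lemma 3, the capacities at which $G_m$ has defect at most $\epsilon$ form a set of measure at most $2\epsilon$. By Fatou's lemma, so do those at which this holds for all large $m$.

## IV. Rate of Convergence of the Defect

In this section, we determine how quickly the defect can tend to zero.

### A. Definitions

**Definition 3.** The *uniform exponent* of a multi-kernel polar code on a family $\mathcal C$ is
$$\liminf_{m\to\infty}\frac{-\log\eta(G_m,\mathcal C)}{\log N_m}.$$

We also write $\eta_N^*(\mathcal C)$ for the least defect on $\mathcal C$ of any kernel of size $N$. The lower box dimension of $K$ is
$$\underline{\dim}K=\liminf_{\delta\to0}\frac{\log M_K(\delta)}{\log(1/\delta)}.$$

### B. Finite sets of channels

**Theorem 2.** Let $\mathcal C$ be a nonempty finite set of nontrivial channels.

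1. There is $c>0$ such that $\eta_N^*(\mathcal C)\ge c/\sqrt N$ for all large $N$.
2. There is a multi-kernel polar code with $\eta(G_m,\mathcal C)\le(\ln N_m)^3/\sqrt{N_m}$ for all $m$. With an information set and frozen values chosen for $W$, it also achieves the rate $I(W)$ under successive cancellation decoding on each $W\in\mathcal C$.

In particular, the largest uniform exponent on $\mathcal C$ is $1/2$.

*Proof.* Part 1) is the usual dispersion argument. Fix $W\in\mathcal C$ and a kernel $T$ of size $N$. Let $S$ consist of the $k$ forms $U_i$ with $H_W(U_i|U_1^{i-1})>1/2$. The chain rule gives
$$N\eta(T,W)\ge\big(k-H_W(S)\big)+H_W(X|S)=k+Nh(W)-2H_W(S).$$
Put $J=-\log P(X|Y)$ and $J_S=-\log P(S|Y)$. Since $J_S\le J$, we have $J_S\le\min(J,k)+2^{J_S-k}$, and the last term has expectation at most $1$. Therefore
$$N\eta(T,W)\ge\mathbb E|J-k|-2.$$
The variable $J$ is a sum of $N$ i.i.d. terms of finite variance. This variance is positive, because $P(X_1|Y_1)$ can be constant only if it equals $1$ or $1/2$. By the central limit theorem, $\min_k\mathbb E|J-k|=\Omega(\sqrt N)$.

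For part 2), we first build one kernel for an arbitrary finite set $\mathcal D$ of nontrivial channels. Channels of equal capacity must be separated before Lemma 5 applies.

Suppose that two channels give the same value $H_W(V)$ for every tuple $V$, on any number of uses. They then have the same defects, and we keep only one of them. For each remaining pair, there is a tuple $V$ for which both $H_W(V)$ and $H_W(X|V)$ distinguish the pair. If the capacities differ, take $V=X_1$ on two uses. If they agree, any $V$ with different values of $H_W(V)$ will do.

Place copies of these tuples on disjoint sets of uses. Entropies add, so multiplicities outside finitely many hyperplanes give a single tuple $V$, on $n$ uses, that works for all pairs. If there is only one channel, take $V=X_1$ and $n=2$. We may assume that the entries of $V$ are linearly independent, and complete them to a basis $(V,V')$.

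Each $W$ now defines two channels with vector inputs, $V\to Y$ and $V'\to(Y,V)$. In each of the two resulting families, the entropies are positive and distinct. We apply Lemma 5 to each family, with every channel as its own group and cell, and with
$$\tau=C(\ln l)^2/\sqrt l.$$
The binary channels defining $\alpha$ and $\beta$ are nontrivial by Lemma 1. Let $a_j,b_j$ be the least integers with $\alpha_{a_j},\beta_{b_j}\le\tau$. By Lemma 4, for large $l$ condition (A2) holds with $\sigma=c'\tau$ and $w=\lceil C'\ln l\rceil$, where $c',C'>0$ do not depend on $C\ge1$. As $wM\Delta=O(\sqrt l\ln^2l)$, condition (A4) holds when $C$ is large.

List the basis obtained for the $l$ copies of $V$, followed by the basis obtained for the $l$ copies of $V'$. This is a kernel of size $nl$ and defect $O(\ln^2l/\sqrt l)$ on $\mathcal D$. All but a fraction $1/w$ of its synthetic entropies are within $2l^{-2}$ of $\{0,1\}$.

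Finally, let $\mathcal D$ be the set of synthetic channels of $G_{m-1}$ over $\mathcal C$, and let $T_m$ be this kernel. All constants, including $n$, are fixed before $l$. For large $l$, the stated bound on the defect therefore holds, and also $1/w\le1/m$ and $2N_ml^{-2}\le1/m$.

Take as information set the indices of entropy at most $2l^{-2}$. By (2), the rate tends to $I(W)$. Averaged over the frozen values, the block error probability is at most the sum of these entropies, hence at most $1/m$. ∎

### C. Chains

For infinite families, the rate is governed by the size of the capacity set at scale $N^{-1/2}$.

**Theorem 3.** Let $\mathcal C$ be a chain with compact capacity set $K\subset(0,1)$.

1. $\eta_N^*(\mathcal C)\le N^{-1/2+o(1)}M_K(N^{-1/2})$.
2. If $\mathcal C$ consists of BECs, of BSCs, or of BIAWGN channels, then $\eta_N^*(\mathcal C)=N^{-1/2+o(1)}M_K(N^{-1/2})$.
3. If $\mathcal C$ consists of BECs, the largest uniform exponent of a multi-kernel polar code on $\mathcal C$ is
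$$\frac{1-\underline{\dim}K}{2}.$$

*Proof.* 1) The bound is trivial if $\lambda(K)>0$, so assume that $\lambda(K)=0$. Fix $\epsilon\in(0,1)$ and put
$$\tau=N^{-1/2+\epsilon}M_K(N^{-1/2}).$$
We show that $\eta_N^*(\mathcal C)\le2\tau$ for large $N$, and we may assume that $\tau<1$.

The complement of $K$ is dense. Cutting at finitely many of its points, we split $K$ into compact pieces of arbitrarily small diameter. By Lemma 4, we can arrange that $|\ln\theta|$ and $|\ln Z|$ vary by a factor of at most $1+\epsilon/2$ on each piece. Take a net as in the proof of Theorem 1, with $l=N$, and group it by pieces in increasing order of entropy. Then (A1) holds with $g>0$ independent of $N$.

Let $a_j$ and $b_j$ be the least integers such that $\theta^{a_j}\le\tau$ and $Z^{b_j}\le\tau$ throughout piece $j$. They are $O(\ln N)$. By minimality, both powers are $\Omega(\tau^{1+\epsilon/2})$ on that piece, and $\tau^{\epsilon/2}\ge N^{-\epsilon/4}$. Hence Lemma 4 gives (A2) with $w=O(\ln N)$ and $\sigma=\tau N^{-\epsilon/2}$, for large $N$.

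Since $\Delta/N\ge N^{-1/2}$ and the pieces are a fixed distance apart, (A3) holds with $M\le M_K(N^{-1/2})$. Finally,
$$wM\Delta=O\big(M_K(N^{-1/2})\sqrt N\ln^2N\big)=o(\sigma N),$$
which gives (A4). Lemma 5 and (1) yield a defect of at most $\tau+2N^{-2}+N^{-1}\le2\tau$.

2) Let $W_c$ be the channel of capacity $c$ of the given type, and let $P_c$ be the joint law of one input and output. For each $p>2$ and each compact interval in $(0,1)$, there is $C$ such that
$$\mathbb E_c\big[(dP_{c'}/dP_c)^p\big]\le e^{C(c-c')^2}\tag{3}$$
for all $c,c'$ in that interval. Indeed, the left side is a smooth function of the two erasure probabilities, crossover probabilities, or signal amplitudes at unit noise variance. On the diagonal it equals $1$ and has zero gradient. These parameters are locally Lipschitz in $c$, since capacity has a continuous nonzero derivative with respect to them (see [13] for the Gaussian case).

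Let $T$ have size $N$ and defect $\eta$ on $\mathcal C$. Take $c\in K$, $c'\in[c-N^{-1/2},c]$ and an index $i$. If the $i$-th synthetic capacity is at most $\eta$ at $c$, it remains so at $c'$, by degradation.

Otherwise the $i$-th entropy is at most $\eta$ at $c$, so some estimator of $U_i$ from $(Y,U_1^{i-1})$ errs with probability at most $\eta$. By Hölder's inequality and the $N$-fold product of (3), the same estimator errs at $c'$ with probability $O(\eta^{1-1/p})$. By Fano's inequality, the $i$-th entropy at $c'$ is $O(\eta^{1-2/p})$.

Thus $T$ has defect $O(\eta^{1-2/p})$ on the chain with capacity set $K'=K+[-N^{-1/2},0]$. Covering $K$ greedily from the left produces at least $M_K(N^{-1/2})$ points of $K$ more than $N^{-1/2}$ apart. Lemma 3 then gives
$$N^{-1/2}M_K(N^{-1/2})\le\lambda(K')=O(\eta^{1-2/p}).$$
The left side is at least $N^{-1/2}$, and $p$ is arbitrary, so the lower bound follows.

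3) By 2), no code has a larger exponent. Conversely, suppose that $G_{m-1}$ has been chosen. Its synthetic channels over $\mathcal C$ are equivalent to BECs, so they form a single chain. Its capacity set $K_m\subset(0,1)$ is a union of $N_{m-1}$ images of $K$ under $N_{m-1}$-Lipschitz maps. Hence $K_m$ is compact and
$$M_{K_m}(\delta)\le N_{m-1}^2M_K(\delta).$$
There are arbitrarily large $l$ with $M_K(l^{-1/2})\le l^{\underline{\dim}K/2+1/m}$. For a large enough such $l$, part 1) provides a kernel $T_m$ of size $l$ with
$$\eta(G_m,\mathcal C)\le N_m^{-(1-\underline{\dim}K)/2+2/m}.\qquad∎$$

For instance, on the BECs indexed by a middle-thirds Cantor set inside $(0,1)$, the best uniform exponent is $(1-\log_32)/2\approx0.185$.

For infinite chains of BSCs or BIAWGN channels, part 2) settles the rate for arbitrary matrices, but we do not know whether one Kronecker sequence attains it. The logarithmic factor in Theorem 2, and the slowest possible growth of the kernel sizes, also remain open.

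## Appendix A: Proof of Lemma 4

Let $\varphi(x)=1-h_2((1-x)/2)$, so that $I(W)=\mathbb E\varphi(D)$. This is a power series in $x^2$ with positive coefficients that sum to $1$, the first being $1/(2\ln2)$. Hence $x^2/2\le\varphi(x)\le x^2$, and $\varphi(x)-x^2/2$ is convex.

1) The posterior bias of a parity is the product of the individual biases. This gives the bounds on $\alpha_a$.

The differences $X_1+X_i$ are uniform and independent of $X_1$. Given these differences, $X_1$ is sent through $a$ copies of $W$, some with their inputs exchanged. Let $p_0,p_1$ be the two output densities. Since $2\min(p,1-p)\le h_2(p)\le2\sqrt{p(1-p)}$, we have
$$\mathbb E\int\min(p_0,p_1)\le\beta_a\le Z^a,$$
the expectation being over the differences.

The left side equals $Z^a\,\mathbb E_*e^{-|\Lambda|}$, where $\Lambda=\sum_i\pm\Lambda_i$ with independent uniform signs, and $\Lambda_i=\frac12\ln\frac{W(Y_i|0)}{W(Y_i|1)}$. Under $\mathbb E_*$, the $Y_i$ are independent with density $\sqrt{W(y|0)W(y|1)}/Z$. From $\mathbb E_*\cosh\Lambda_i\le1/Z$ we get $\mathbb E_*\Lambda^2\le2a/Z$. Jensen's inequality then gives the lower bound.

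2) Mrs. Gerber's lemma [14] states that $h_2(p\star h_2^{-1}(x))$ is convex in $x$, where $\star$ is binary convolution. As in [4], it yields
$$h_2(p\star q)\le h_2(p)+h_2(q)-h_2(p)h_2(q).$$
Consider two independent pairs, each consisting of a bit and its side information, with conditional entropies $x$ and $y$. By this inequality, the sum of the bits has conditional entropy at most $1-(1-x)(1-y)$. By the chain rule, either bit has conditional entropy at least $xy$ given the sum. These are the two claims.

3) By 1) with $a=1$, we have $\theta\ge I(W)$ and $Z\ge h(W)$. Jensen's inequality gives $Z^2\le1-\theta$.

4) Couple the channels so that $D'=\mathbb E[D|Y_1']$. The convexity of $\varphi(x)-x^2/2$ gives
$$\mathbb E(D-D')^2=\theta(W)-\theta(W')\le2\delta.$$
Hence $|Z(W)-Z(W')|\le\mathbb E\sqrt{2|D-D'|}\le2\delta^{1/4}$. ∎

## Appendix B: Proof of Lemma 5

We first fix a deterministic schedule of steps, and then attach a random form to each step. We drop the subscript $W$ when it is clear. All entropies remain conditioned on $Y$.

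### A. Preliminaries

The next lemma is a version of the standard random hashing bounds behind Slepian–Wolf coding [15] and privacy amplification [16]. It fixes the constant $C_d$.

**Lemma 6.** For $C_d$ large enough, the following holds whenever $l\ge100d$ and $\Delta=C_d\sqrt{wl\ln l}\le l$. Partition the $l$ uses into blocks of size at most $w$. Let $F,V$ be tuples of forms, each form involving only one block. Let $\phi$ be a random linear map into $\mathbb F_2^k$ with $\mathbb P(\phi(z)=0)\le2^{-k}$ for all $z\ne0$, and put $S=\phi(F)$.

1. If $H(F|V)\ge k+\Delta$, then $\mathbb E_\phi[k-H(S|V)]\le l^{-7}$.
2. If $H(F|V)\le k-\Delta$, then $\mathbb E_\phi H(F|S,V)\le l^{-7}$.

*Proof.* Let $J=-\log P(F|V,Y)$. For each $\phi$,
$$H(F|S,V)=\mathbb E\log\frac{P(S|V,Y)}{P(F|V,Y)}.$$
For fixed values of $F,V,Y$, the average of the numerator over $\phi$ is at most $P(F|V,Y)+2^{-k}$. Jensen's inequality and the identity $H(S|V)=\mathbb EJ-H(F|S,V)$ give
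$$\mathbb E_\phi H(F|S,V)\le\mathbb E\log(1+2^{J-k}),\qquad\mathbb E_\phi[k-H(S|V)]\le\mathbb E\log(1+2^{k-J}).$$
With $\xi=|J-\mathbb EJ|$, the quantity to be bounded is in both cases at most
$$\mathbb E\log(1+2^{\xi-\Delta})\le2^{1-\Delta/2}+\mathbb E\big[(1+\xi)\mathbf 1\{\xi>\Delta/2\}\big].\tag{4}$$

Now $J$ is a sum of independent nonnegative terms $J_L$, one for each block $L$. Since $\mathbb E2^{J_L}\le2^{d|L|}$, we have $\mathbb E2^{J_L/(d|L|)}\le2$. So $J_L-\mathbb EJ_L$ has subexponential norm $\kappa_L=O(d|L|)$. Bernstein's inequality [17, Thm. 2.8.1] states that
$$\mathbb P(\xi>t)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\sum_L\kappa_L^2},\frac t{\max_L\kappa_L}\Big\}\Big)$$
for an absolute $c>0$.

Here $\sum_L\kappa_L^2=O(d^2wl)$, $\max_L\kappa_L=O(dw)$ and $\Delta\le l$. Thus $\mathbb P(\xi>\Delta/2)\le2l^{-c'C_d^2/d^2}$ for an absolute $c'>0$. Also $\mathbb E\xi^2=O(d^2l^2)$ and $\Delta\ge C_d\ln l$. By the Cauchy–Schwarz inequality, (4) is at most $l^{-7}$ when $C_d$ is large. ∎

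### B. The schedule

Put $r=M\lfloor6\Delta/\sigma\rfloor$. By (A4),
$$1\le\Delta\le gl/100,\qquad rw\le0.06\,gl,\qquad4r+2\Delta+1\le g\lfloor l/2\rfloor.\tag{5}$$

Split the $l$ uses into two sets $A$ and $B$, each of size at least $\lfloor l/2\rfloor$. For each cell of group $j$, reserve $\lfloor6\Delta/\sigma\rfloor$ blocks of size $b_j$ in $A$, and as many blocks of size $a_j$ in $B$. These blocks have *type* $j$. By (5), all reserved blocks can be taken disjoint. The remaining uses count as singleton blocks in Lemma 6.

Let $x_i$ be the first bit of $X_i$. We define the following forms.

- A reserved block in $B$ gives a *parity* $P$, the sum of its bits $x_i$.
- A reserved block in $A$, with first position $i_0$, gives a *repetition bit* $Q=x_{i_0}$.
- The tuple $R$ consists of the differences $x_i+x_{i_0}$ inside the reserved blocks of $A$, and of all input bits in $A$ other than the bits $x_i$ of those blocks.

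Thus $R$ and the repetition bits together span the forms on $A$.

The schedule has four kinds of steps. A step $t$ of one of the first three kinds carries a form $f_t$. Every step has a *nominal entropy* $e_t(W)$, which for the first three kinds is $H_W(f_t|R)$.

| Step | $f_t$ | $e_t(W)$ |
|---|---|---|
| R-step | $0$ | $0$ |
| P-step of type $j$ | an unused parity of type $j$ | $1-\alpha_{a_j}(W)$ |
| Q-step of type $j$ | an unused repetition bit of type $j$ | $\beta_{b_j}(W)$ |
| X-step | none | $1$ |

After $t$ steps, let $k_t'$ be the number of X-steps, let $k_t=t-k_t'$, and let $F_t$ be the tuple of the $k_t$ forms carried so far. Define
$$u_t(W)=H_W(R,F_t)-k_t,\qquad v_t(W)=H_W(X|R,F_t)-k_t'.$$
Distinct blocks are independent, so
$$u_t=u_{t-1}-(1-e_t),\qquad v_t=v_{t-1}-e_t.\tag{6}$$
In particular, both sequences are nonincreasing. There are $r$ parities and $r$ repetition bits, so
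$$\big|u_t-(|A|h(W)-k_t)\big|\le r,\qquad\big|v_t-(|B|h(W)-k_t')\big|\le r.\tag{7}$$

Call $(-\Delta,\Delta+1)$ the *window*. The schedule runs through stages $j=1,\dots,s$, each in two halves.

- *First half.* Repeat the following while some $W\in\mathcal C_j$ has $u>-\Delta$. If some $W\in\mathcal C_j$ has $u$ in the window, take a P-step of type $j$. Otherwise take an R-step.
- *Second half.* Repeat the following while some $W\in\mathcal C_j$ has $v>-\Delta$. If some $W\in\mathcal C_j$ has $v$ in the window, take a Q-step of type $j$. Otherwise take an X-step.

**Lemma 7.** The reserved blocks suffice, and the schedule ends within $3dl$ steps. Moreover, each $W\in\mathcal C_j$ satisfies $u_t(W)\ge\Delta$ up to the end of stage $j-1$, and $v_t(W)\ge\Delta$ up to the end of the first half of stage $j$.

*Proof.* Charge each P-step to a cell of the current group that has a channel with $u$ in the window. Fix a channel $W_0$ in a given cell. By (1) and (A3), the values of $u$ within this cell differ by at most $\Delta$. Hence $u(W_0)\in(-2\Delta,2\Delta+1)$ whenever the cell is charged.

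By (6) and (A2), each such step lowers $u(W_0)$ by at least $\sigma$. The cell is therefore charged at most $(4\Delta+1)/\sigma+1\le6\Delta/\sigma$ times. The same argument applies to Q-steps and $v$, so the blocks suffice.

An R-step requires $k_{t-1}<dl+\Delta$, and an X-step requires $k_{t-1}'<dl+\Delta$. There are thus at most $2(dl+\Delta+1)+2r\le3dl$ steps.

Let $W\in\mathcal C_j$, and let $t$ be at most the end of stage $j-1$. If there has been an R-step, then just before the last one some $W^-$ in an earlier group had $u>-\Delta$. By (7), and since there are at most $2r$ P-steps and Q-steps,
$$k_t\le|A|h(W^-)+3r+\Delta+1.$$
If there has been no R-step, then $k_t\le2r$. In both cases, (7), (A1) and (5) give
$$u_t(W)\ge g|A|-4r-\Delta-1\ge\Delta.$$

Up to the end of the first half of stage $j$, all X-steps belong to earlier stages. The same reasoning, applied to the last X-step if there is one, gives $v_t(W)\ge g|B|-2r-\Delta-1\ge\Delta$. ∎

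### C. The forms

At an X-step, let $U_t$ be a uniformly random form in all $dl$ bits. At any other step, let $U_t=f_t+\rho_t$, where $\rho_t$ is a uniformly random linear combination of the entries of $R$. All these choices are independent. Let $S_t'$ collect the forms $U_i$ of the X-steps up to time $t$, and let $S_t$ collect the other forms $U_i$ up to time $t$.

The random map $(R,F_t)\mapsto S_t$ satisfies the hypothesis of Lemma 6. Indeed, a vector with nonzero $R$-part has a uniform image, and a nonzero vector with zero $R$-part has a nonzero image. The map $X\mapsto S_t'$ also satisfies it, and for this map we condition on $(R,F_t)$.

Sum the bounds of Lemma 6 over all channels and times at which they apply. The total is at most $2l^3(3dl+1)l^{-7}\le\epsilon$, where $\epsilon=l^{-2}$. We can therefore fix the random choices so that, for all $W\in\mathcal C$ and all $t$,
$$u_t\ge\Delta\ \Rightarrow\ H(S_t)\ge k_t-\epsilon,\tag{8}$$
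$$u_t\le-\Delta\ \Rightarrow\ H(R,F_t|S_t)\le\epsilon,\tag{9}$$
$$v_t\ge\Delta\ \Rightarrow\ H(S_t'|R,F_t)\ge k_t'-\epsilon,\tag{10}$$
$$v_t\le-\Delta\ \Rightarrow\ H(X|R,F_t,S_t')\le\epsilon.\tag{11}$$

**Lemma 8.** Let $H_t=H(U_t|U_1^{t-1})$.

1. If $v_t\ge\Delta$, then $H_t\ge e_t-\epsilon$. If also $u_t\ge\Delta$, then $H_t\ge1-2\epsilon$.
2. If $u_{t-1}\le-\Delta$, then $H_t\le e_t+\epsilon$. If also $v_{t-1}\le-\Delta$, then $H_t\le H(X|U_1^{t-1})\le2\epsilon$.

*Proof.* 1) The tuple $S_t$ is a function of $(R,F_t)$. At an X-step, (10) therefore gives
$$H_t\ge H(U_t|S_{t-1}',R,F_t)\ge1-\epsilon.$$
At any other step, (10) shows that the mutual information of $S_t'$ and $S_t$, given $Y$, is at most $\epsilon$. Hence $H_t\ge H(U_t|S_{t-1})-\epsilon$. The entropy on the right is at least $H(f_t|R,F_{t-1})=e_t$. If $u_t\ge\Delta$, it is at least $1-\epsilon$ by (8).

2) By (9),
$$H_t\le H(R,F_{t-1}|S_{t-1})+H(U_t|R,F_{t-1})\le\epsilon+e_t.$$
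The last claim follows by adding (9) and (11) at time $t-1$. ∎

### D. End of the proof

Fix $W\in\mathcal C_j$. Lemmas 7 and 8 cover every step.

- *Before stage $j$.* We have $u_t,v_t\ge\Delta$, so $H_t\ge1-2\epsilon$.
- *First half of stage $j$.* We have $v_t\ge\Delta$. A P-step gives $H_t\ge1-\tau-\epsilon$. At an R-step, $u_{t-1}$ is outside the window. Either $u_t\ge\Delta$ and $H_t\ge1-2\epsilon$, or $u_{t-1}\le-\Delta$ and $H_t\le\epsilon$.
- *Second half of stage $j$.* We have $u_{t-1}\le-\Delta$. A Q-step gives $H_t\le\tau+\epsilon$. At an X-step, $v_{t-1}$ is outside the window. Either $v_t\ge\Delta$ and $H_t\ge1-\epsilon$, or $v_{t-1}\le-\Delta$ and $H_t\le2\epsilon$.
- *After stage $j$.* We have $u_{t-1},v_{t-1}\le-\Delta$, so $H_t\le2\epsilon$.

At the end of the schedule, append all $dl$ input bits to the list. By (9) and (11), each has conditional entropy at most $2\epsilon$.

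Now delete every form that lies in the span of its predecessors. This changes none of the remaining conditional entropies, and leaves an ordered basis. Every conditional entropy is within $\tau+2\epsilon$ of $\{0,1\}$. It is within $2\epsilon$ except possibly at the P-steps and Q-steps, which number at most $2r\le l/w$. ∎
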